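\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\floatname{algorithm}{Procedure}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\epsilon}

\title{Discovery of Latent Topics without Rank Conditions:\\ Learning Latent Dirichlet Allocation in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent Dirichlet allocation (LDA) is the standard model for data in which several hidden factors contribute to each observation. Tensor methods learn it when the topics are linearly independent and well conditioned. Other efficient algorithms need anchor words or similar structure.

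This paper removes all conditions on the topics. For any LDA model with $k$ topics, $d$ words and known concentration $\alpha_0$, we recover the topics and their weights to transportation distance $\eps$. The documents need $O(\eps^{-2}\log k)$ words, and the running time is $\poly(k,d)\,(\eps^{-1}\log k)^{O(1+\alpha_0)}$. This is polynomial for every fixed $\alpha_0$. For fixed $\eps$, the algorithm remains polynomial up to $\alpha_0=O(\log k)$. Information-theoretic lower bounds show that the logarithmic document length, the linear dependence of the exponent on $\alpha_0$, and the threshold $\alpha_0\asymp\log k$ are all necessary. We also learn the distribution of documents in total variation. The algorithm extends to Pitman--Yor topic models, where a document can mix polynomially many topics.
\end{abstract}

\section{Introduction}

A latent variable model explains high-dimensional data by a small collection of hidden factors. In a mixture model, one factor is responsible for each observation. In a mixed membership model several act together, as when an article covers several subjects or a person belongs to several communities. LDA~\cite{BNJ} is the basic model of the second kind.

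The method of moments gives a provable way to learn LDA~\cite{AFHKL,AGHKT}. After suitable corrections, the co-occurrence counts of word triples form a tensor whose rank-one components are the topics. Huang's thesis~\cite{Huang} makes this approach scalable, and proves that noisy stochastic gradient descent finds the components of an orthogonal tensor. The thesis ends by asking how much further spectral methods can go.

One limit is built into the method. To make the tensor orthogonal one must whiten it, and this requires linearly independent topics. The sample complexity then grows with the inverse of the smallest singular value of the topic matrix. The guarantee is lost when one topic is close to a combination of others, or when there are more topics than words.

\medskip
\noindent\textbf{Question:} Can the topics of every LDA model be learned in polynomial time from short documents?
\medskip

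We show that they can when the concentration parameter is bounded, and that some such bound is necessary.

\subsection{Summary of Contributions}

\paragraph{Recovery of arbitrary topics.} Theorem~\ref{thm:topics} recovers the topics with no rank, separation, anchor word or minimum weight condition. The exponents of $k$ and $d$ in the running time are absolute constants. In particular $k$ may be much larger than $d$.

\paragraph{Unmixing documents.} Given only mixed documents of length $m$, we learn to generate documents of length $m$ written on a single topic (Theorem~\ref{thm:density}). This is the main step, and it also gives a generator for the original distribution. The same proof covers Pitman--Yor priors (Theorem~\ref{thm:py}).

\paragraph{Matching lower bounds.} Theorem~\ref{thm:lower} applies to all estimators, efficient or not. Documents must have $\Omega(\log k)$ words. For large fixed $\alpha_0$ one needs $\eps^{-\Omega(\alpha_0)}$ documents. For constant $\eps$ and $\alpha_0\gg\log k$ one needs $(\alpha_0/\log k)^{\Omega(\log k)}$ documents. In both regimes our running time matches the bound up to a constant factor in the exponent.

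\subsection{Tensor Preliminaries}

Write $[d]=\{1,\dots,d\}$ and $(x)_n=x(x+1)\cdots(x+n-1)$, with $(x)_0=1$. An order $n$ tensor $q$ is a signed measure on $[d]^n$. Its norm $\|q\|_1$ is the sum of the absolute values of its entries, and its \emph{mass} is the sum of its entries. For a shorter string $x$, let $q(x)$ be the sum of the entries whose index starts with $x$. For distributions, $\TV(p,q)=\frac12\|p-q\|_1$.

\paragraph{Tensors as polynomials.} We associate with $q$ the polynomial $\sum_x q(x)\,t_{x_1}\cdots t_{x_n}$. A monomial is a bag of words, so multiplying distributions corresponds to taking the union of independent bags. The $\ell_1$ norm of the coefficients is submultiplicative, and it is at most the $\ell_1$ norm of the tensor. For a power series $f$, both $f_n$ and $[f]_n$ denote its part of degree $n$.

\paragraph{Sequential models.} High order tensors are too large to store. A \emph{model} of length $n$ is a distribution $Q$ on $[d]^n$ together with a polynomial-time routine that returns the next-word distribution $Q(\cdot\mid x)$ for every prefix $x$. A model can be sampled, and its prefix probabilities can be computed. A tensor product of models is a model.

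\subsection{Background and Related Works}

\paragraph{Algorithms under conditions on the topics.} The spectral algorithms of~\cite{AFHKL,AGHKT,Huang} need only three words per document, but they require a well-conditioned topic matrix. Other algorithms assume anchor words~\cite{AGM} or catchwords~\cite{BBK}. Results for the overcomplete case assume structured sparsity~\cite{AHJK} or randomly perturbed parameters~\cite{BCMV}.

\paragraph{Results without rank conditions.} Rabani, Schulman and Swamy~\cite{RSS} learn separated single-topic mixtures from documents of $2k-1$ words. Li, Rabani, Schulman and Swamy~\cite{LRSS} treat arbitrary admixtures, and estimate the law of a document's word distribution in transportation distance. These are the closest algorithmic results. Their document lengths are polynomial in $k$, and their sample sizes are exponential in $k$. Identifiability and statistical rates for Dirichlet admixtures are studied in~\cite{Nguyen,DCTN}.

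\paragraph{Origins of the techniques.} The moment identity of Section~\ref{sec:forms} is classical~\cite{CR,Pitman}, and~\cite{DCTN} uses this correspondence between LDA and mixtures for statistical purposes. Repeated projection onto a $k$-dimensional span comes from the implicit moment methods of Li and Liu~\cite{LL} and of Diakonikolas and Kane~\cite{DK}. Barycentric spanners~\cite{AK} were applied to sequence distributions, given conditional queries, in~\cite{KKMZ,LM}; we also follow~\cite{LM} in estimating $\ell_1$ norms by importance sampling. Our error reductions are forms of Newton--Richardson iteration. Lemma~\ref{lem:square} in particular is the identity used in space-bounded derandomization~\cite{AKMPSV,CDRST,PV}. The passage from prediction to topics uses a standard information bound, as in~\cite{SKLV}.

Low-rank methods do not apply directly to LDA. For independent topics, the joint law of two $n$-word halves of a document is a matrix of rank $\binom{n+k-1}{n}$. The difficulty is to reach the rank $k$ tensors behind this law without paying an exponential price in variance.

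\subsection{Paper Structure}

Section~\ref{sec:model} states the results. Section~\ref{sec:forms} derives the moment formula, and Section~\ref{sec:learn} gives the algorithm and proves the upper bounds from two propositions. Appendices~\ref{app:unmix} and~\ref{app:fit} prove these propositions. Appendix~\ref{app:lower} proves the lower bounds.

\section{Model and Main Theorems}\label{sec:model}

\subsection{Topic Models}

The topics are arbitrary distributions $\mu_1,\dots,\mu_k$ on $[d]$, where $k\ge2$. They have parameters $\alpha_i>0$. Put $\alpha_0=\sum_i\alpha_i$ and $w_i=\alpha_i/\alpha_0$. An LDA document is generated by drawing $h\sim\mathrm{Dir}(\alpha_1,\dots,\alpha_k)$ and then drawing words independently from $\sum_i h_i\mu_i$. Let $P_n$ be the law of its first $n$ words. The \emph{single-topic tensors} and the \emph{topic measure} are
\[
M_n=\sum_{i=1}^k w_i\,\mu_i^{\otimes n},\qquad \pi=\sum_{i=1}^k w_i\,\delta_{\mu_i}.
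\]
The transportation distance $W(\pi,\pi')$ is the minimum of $\E\,\TV(\mu,\mu')$ over couplings of $\mu\sim\pi$ and $\mu'\sim\pi'$. If $W(\pi,\pi')\le\eps$, then each topic $\mu_i$ is within $\eps/w_i$ of a topic of $\pi'$.

There is an equivalent description by the Chinese restaurant process~\cite{BM,Pitman}, which we state with an extra parameter $\sigma\in[0,1)$. Partition the $n$ positions into \emph{tables}, choosing the partition $\mathcal T$ with probability
\begin{equation}\label{eq:crp}
\frac{v_{|\mathcal T|}}{(\alpha_0)_n}\prod_{T\in\mathcal T}(1-\sigma)_{|T|-1},
\qquad v_r=\prod_{l=0}^{r-1}(\alpha_0+l\sigma).
\end{equation}
Then fill each table $T$ independently with a sample from $M_{|T|}$. For $\sigma=0$ the result has law $P_n$. For $\sigma>0$ this defines the \emph{Pitman--Yor topic model}, whose document laws we also call $P_n$. Its documents have on the order of $n^\sigma$ tables.

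As in~\cite{AFHKL,Huang}, the algorithm is given $k$ and $\alpha_0$. It is also given $\sigma$. We take $\alpha_0$ and $\sigma$ rational and suppress the polynomial dependence on their bit lengths. Throughout, $\eps,\zeta\in(0,1/2)$.

\subsection{Upper Bounds}

For a document length $m$, put
\[
\bar\alpha=\lceil\alpha_0\rceil,\qquad \kappa=\binom{m+\bar\alpha}{m}.
\]

\begin{theorem}[Main Theorem]\label{thm:topics}
Let $m=\lceil1800\,\eps^{-2}\ln k\rceil$. There is an algorithm that, given independent $m$-word documents from any LDA model, outputs a probability measure $\hat\pi$ on at most $k$ topics such that $W(\hat\pi,\pi)\le\eps$ with probability at least $1-\zeta$. Its running time and number of documents are
\[
\poly\big(k,d,1/\eps,\kappa,\log(1/\zeta)\big).
\]
If $\TV(\mu_i,\mu_j)\ge\Delta$ for all $i\ne j$, for a known $\Delta>0$, the same holds with $m=1+\lceil2\Delta^{-2}\ln(60k/\eps)\rceil$.
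\end{theorem}

Longer documents can be truncated. The bound $\kappa\le(m+1)^{\bar\alpha}$ gives the running time in the abstract. For fixed $\eps$, the bound $\kappa\le(e(m+\bar\alpha)/m)^m$ gives time $\poly(k,d)\,(2+\alpha_0/\log k)^{O(\log k)}$.

\begin{theorem}[Unmixing and density estimation]\label{thm:density}
Let $m\ge1$ be arbitrary. Given independent $m$-word documents from any LDA model, one can compute in time $\poly(k,d,1/\eps,\kappa,\log(1/\zeta))$ a model $\hat M_m$ and a sampler for a distribution $\hat P_m$. With probability at least $1-\zeta$,
\[
\|\hat M_m-M_m\|_1\le\eps\qquad\text{and}\qquad\|\hat P_m-P_m\|_1\le\eps .
\]
\end{theorem}

\begin{theorem}[Pitman--Yor priors]\label{thm:py}
Theorems~\ref{thm:topics} and~\ref{thm:density} hold for Pitman--Yor topic models, with an additional factor $\poly(1/(1-\sigma),\,1+\sigma/\alpha_0)$ in the running time and the number of documents.
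\end{theorem}

\subsection{Lower Bounds}

An estimator \emph{achieves error $\eps$} on a class of LDA models if $W(\hat\pi,\pi)\le\eps$ with probability at least $2/3$ for every model in the class.

\begin{theorem}\label{thm:lower}
Let $r$ be a positive multiple of $10$. The following hold for estimators that know $\alpha_0$ and have unlimited running time.
\begin{enumerate}
\item[(a)] Let $k=2^{r/2}$ and $d=2r$. For every $\alpha_0$, no number of documents of length at most $\frac15\log_2k$ suffices to achieve error $1/20$.
\item[(b)] Fix $\alpha_0>3$. For small $\eps$, achieving error $\eps$ on models with $d=2$ and $k\le1/\eps$ requires $c(\alpha_0)\,\eps^{-(\alpha_0-3)/2}$ documents, where $c(\alpha_0)>0$.
\item[(c)] Let $k=2^{r/2}+2r$, $d=2r$ and $\alpha_0\ge4r$. Achieving error $1/40$ requires $\frac1{3\alpha_0}\big(\frac{\alpha_0}{164r}\big)^{r/20}$ documents.
\end{enumerate}
Parts (b) and (c) hold for documents of any length.
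\end{theorem}

\section{Tensor Forms of All Orders}\label{sec:forms}

We treat all $\sigma\in[0,1)$ together. Put
\[
\gamma=1+\sigma/\alpha_0,\qquad \Phi(u)=\sum_{r\ge0}\frac{v_r}{r!}u^r=(1-\sigma u)^{-\alpha_0/\sigma}.
\]
For LDA this means $\gamma=1$ and $\Phi(u)=e^{\alpha_0u}$. View $P_n$ and $M_n$ as polynomials, with $P_0=1$, and define the formal power series
\[
F=\sum_{n\ge0}\frac{(\alpha_0)_n}{n!}P_n,\qquad
G=\sum_{n\ge1}\frac{(\alpha_0+1)_{n-1}}{(n-1)!}P_n,\qquad
A=\sum_{n\ge1}\frac{(1-\sigma)_{n-1}}{n!}M_n .
\]

\begin{lemma}\label{lem:forms}
We have $F=\Phi(A)$. For every $s\ge1$,
\begin{equation}\label{eq:forms}
b_sM_s=[\,GF^{-\gamma}\,]_s,\qquad\text{where}\quad b_s=\frac{(1-\sigma)_{s-1}}{(s-1)!}\ge\frac{1-\sigma}{s}.
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:crp}, $(\alpha_0)_nP_n=\sum_{\mathcal T}v_{|\mathcal T|}\prod_{T\in\mathcal T}(1-\sigma)_{|T|-1}M_{|T|}$. Divide by $n!$ and sum over $n$. The partitions with $r$ tables contribute $v_rA^r/r!$, so $F=\Phi(A)$.

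Now apply the derivation $\sum_yt_y\,\partial/\partial t_y$, which multiplies the degree $n$ part by $n$. It sends $F$ to $\alpha_0G$ and $A$ to $\sum_sb_sM_s$. Since $\Phi'=\alpha_0\Phi^\gamma$, we get $G=F^\gamma\sum_sb_sM_s$. Finally, $b_1=1$, and $(1-\sigma)_{s-1}\ge(1-\sigma)(s-2)!$ for $s\ge2$.
\end{proof}

For LDA, the cases $s=2,3$ are the corrected moments of~\cite{AFHKL,Huang}:
\begin{align*}
M_2&=(\alpha_0+1)P_2-\alpha_0P_1^2,\\
M_3&=\tfrac12(\alpha_0+1)(\alpha_0+2)P_3-\tfrac32\alpha_0(\alpha_0+1)P_2P_1+\alpha_0^2P_1^3 .
\end{align*}
At high order there are two obstacles. The tensor $M_s$ has $d^s$ entries. Moreover, expanding $F^{-1}=\sum_i(1-F)^i$ produces coefficients whose total size is exponential in $s$. The next section removes both.

\section{Learning using High Order Moments}\label{sec:learn}

A \emph{query} to $M_s$ is an efficiently computable function $\phi:[d]^s\to[-1,1]$. An answer with \emph{tolerance} $\tau$ is any number within $\tau$ of $\E_{x\sim M_s}\phi(x)$. Set
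\[
z=\frac{m}{m+\bar\alpha},\qquad K=z^{-m}(1-z)^{-\bar\alpha},\qquad \Lambda=\frac{4mkdK\gamma}{1-\sigma}.
\]
The number $\kappa/K$ is the largest point probability of the binomial law with parameters $m+\bar\alpha$ and $z$. Hence $K\le(m+\bar\alpha+1)\kappa$. Since $m+\bar\alpha\le\kappa$, the number $\Lambda$ is polynomial in the parameters of the theorems.

\begin{proposition}[Unmixing]\label{prop:unmix}
Let $1\le s\le m$ and $0<\beta\le\Lambda^{-4}$. Suppose we have models $\hat M_j$ with $\|\hat M_j-M_j\|_1\le\beta$ for all $1\le j<s$. Then any query $\phi$ to $M_s$ can be answered with tolerance $\beta^{110}$ and failure probability at most $\zeta$. This takes $\poly(1/\beta,\log(1/\zeta))$ operations, documents, samples from the $\hat M_j$ and evaluations of $\phi$.
\end{proposition}

\begin{proposition}[Fitting]\label{prop:fit}
Let $0<\beta\le1/(4skd)$. There is an algorithm that asks queries to $M_s$ with tolerance $\beta^{110}$, runs in time $\poly(1/\beta,\log(1/\zeta))$, and with probability at least $1-\zeta$ returns a model $\hat M_s$ with $\|\hat M_s-M_s\|_1\le\beta$. The queries and the model can be evaluated within the same time bound, without further queries.
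\end{proposition}

\begin{algorithm}[ht]
\caption{Learning topics by repeated unmixing}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Documents of length $m$; parameters $k,\alpha_0,\sigma,\eps,\zeta$.
\ENSURE A model $\hat M_m$ and a topic measure $\hat\pi$.
\STATE Set $\beta=\min\{\Lambda^{-4},\eps/(100m)\}$.
\FOR{$s=1$ to $m$}
\STATE Fit $\hat M_s$ by Proposition~\ref{prop:fit}. Answer its queries by Proposition~\ref{prop:unmix}, using fresh documents and $\hat M_1,\dots,\hat M_{s-1}$.
\ENDFOR
\STATE Draw $N=\Theta(\eps^{-2}(k+\log(1/\zeta)))$ independent prefixes $x$ from $\hat M_m$. Their lengths are uniform in $\{0,\dots,m-1\}$, or equal to $m-1$ in the separated case.
\STATE Cluster the $N$ distributions $\hat M_m(\cdot\mid x)$ by $k$-median in the metric $\TV$. Return the centers, weighted by cluster size.
\end{algorithmic}
\end{algorithm}

\subsection{Proof Sketch}

For LDA, the series $F^{-1}=e^{-\alpha_0A}$ describes a document generated with a minus sign for every table. Its parts of degree at most $m$ therefore have norm $\poly(\kappa)$, even though their expansions in the $P_n$ are huge. The models already learned let us simulate an approximation $R$ to $F^{-1}$. Using $GR$ alone would multiply the error by a polynomial factor at every stage. Instead we use real documents to measure the residual $E=1-FR$, and correct for it:
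\[
GR\,(1+E+\dots+E^{J-1})=GF^{-1}(1-E^J).
\]
A constant number $J$ of terms makes the bias far smaller than the error of the models. Hence the accuracy $\beta$ is the same at all $m$ stages.

The fitting step keeps $k+1$ models of each length $n$, whose span nearly contains $\mu_i^{\otimes n}$ for every topic of non-negligible weight. Concatenating shorter models in all positions gives a larger span with a much smaller error. The two halves of a single-topic document then give a rank $k$ matrix, which is used to reduce the span to $k+1$ models again. The gain in the first step exceeds the loss in the second.

\subsection{Proof of the Upper Bounds}

We prove Theorems~\ref{thm:density} and~\ref{thm:topics} for general $\sigma$, which also proves Theorem~\ref{thm:py}.

\begin{proof}[Proof of Theorem~\ref{thm:density}]
Our $\beta$ satisfies the hypotheses of both propositions, and $1/\beta$ is polynomial in the stated parameters. Divide a failure probability of $\zeta/2$ among the $m$ fits and their polynomially many queries. By induction, $\|\hat M_s-M_s\|_1\le\beta$ for all $s\le m$. Each $\hat M_s$ can be evaluated without the earlier ones, so the total time is polynomial.

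To sample $\hat P_m$, draw a partition from~\eqref{eq:crp} and fill each table $T$ from $\hat M_{|T|}$. There are at most $m$ tables, so $\|\hat P_m-P_m\|_1\le m\beta\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:topics}]
Draw $I\sim w$ and $X\sim\mu_I^{\otimes m}$. Let $t$ be a prefix length chosen as in Procedure~\ref{alg:main}, and let $\nu=M_m(\cdot\mid X_{\le t})$. We first show that
\begin{equation}\label{eq:pred}
\E\,\TV(\nu,\mu_I)\le\eps/60 .
\end{equation}
For fixed $t$, the quantity $\E\,\mathrm{KL}(\mu_I\|\nu)$ is the mutual information between $I$ and $X_{t+1}$ given $X_{\le t}$. By the chain rule these quantities sum to at most $\ln k$. Pinsker's and Jensen's inequalities then give $\E\,\TV(\nu,\mu_I)\le\sqrt{\ln k/(2m)}\le\eps/60$.

In the separated case let $p_i=\mu_i^{\otimes(m-1)}$. The distance $\TV(\nu,\mu_I)$ is at most the posterior probability of the topics other than $I$. Also $\sum_y\sqrt{\mu_i(y)\mu_j(y)}\le\sqrt{1-\Delta^2}$ for $i\ne j$. Therefore
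\[
\E\,\TV(\nu,\mu_I)\le\sum_{i\ne j}\sum_x\frac{w_ip_i(x)\,w_jp_j(x)}{M_{m-1}(x)}
\le\sum_{i\ne j}\sqrt{w_iw_j}\sum_x\sqrt{p_i(x)p_j(x)}\le ke^{-(m-1)\Delta^2/2},
\]
where $x$ ranges over the support of $M_{m-1}$. This gives~\eqref{eq:pred} again.

Now suppose $\|\hat M_m-M_m\|_1\le\beta$. The marginals of lengths $t$ and $t+1$ are also within $\beta$, so $\E\,\TV(\nu,\hat M_m(\cdot\mid X_{\le t}))\le\beta$. A prefix from $\hat M_m$ can be coupled to equal $X_{\le t}$ except with probability $\beta/2$. So each of the $N$ distributions $\nu_l$ computed by the procedure can be coupled, independently, with an index $I_l\sim w$ such that $\E\,\TV(\nu_l,\mu_{I_l})\le\eps/60+3\beta/2\le\eps/30$.

Let $\tilde\pi$ be the uniform measure on the $\nu_l$, and let $\hat w$ be the empirical law of the $I_l$. Then
\[
W(\tilde\pi,\pi)\le\frac1N\sum_l\TV(\nu_l,\mu_{I_l})+\TV(\hat w,w).
\]
The right side has mean at most $\eps/30+\frac12\sqrt{k/N}$, and one sample changes it by at most $2/N$. By McDiarmid's inequality it is at most $\eps/15$ with probability at least $1-\zeta/2$.

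On this event, the mean distance from $\nu_l$ to the nearest true topic is at most $\eps/15$. Replacing each topic by its nearest $\nu_l$ at most doubles this cost. Metric $k$-median, with centers among the input points, has a polynomial-time $7$-approximation~\cite{CGTS}. Using it gives $W(\hat\pi,\tilde\pi)\le14\eps/15$, and hence $W(\hat\pi,\pi)\le\eps$.
\end{proof}

\section{Conclusion and Outlook}

With documents of logarithmic length, LDA can be learned efficiently without any condition on the topics. The remaining obstacle is the amount of mixing within a document, and that obstacle is statistical.

The exponents in our running time are very large, so the algorithm is not practical. Can a local search method such as that of~\cite{Huang} achieve the same guarantee? Our lower bounds concern topic recovery only. Can the document distribution be learned in time polynomial in both $m$ and $\alpha_0$? Finally, our estimate of $P_m$ is a sampler. We do not know whether the likelihood of a typical document can be approximated at the same cost.

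\begin{thebibliography}{99}\small
\bibitem{AKMPSV} A. Ahmadinejad, J. Kelner, J. Murtagh, J. Peebles, A. Sidford and S. Vadhan. High-precision estimation of random walks in small space. FOCS, 2020.
\bibitem{AFHKL} A. Anandkumar, D. Foster, D. Hsu, S. Kakade and Y.-K. Liu. A spectral algorithm for latent Dirichlet allocation. NIPS, 2012.
\bibitem{AGHKT} A. Anandkumar, R. Ge, D. Hsu, S. Kakade and M. Telgarsky. Tensor decompositions for learning latent variable models. JMLR, 2014.
\bibitem{AHJK} A. Anandkumar, D. Hsu, M. Janzamin and S. Kakade. When are overcomplete topic models identifiable? JMLR, 2015.
\bibitem{AGM} S. Arora, R. Ge and A. Moitra. Learning topic models: going beyond SVD. FOCS, 2012.
\bibitem{AK} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.
\bibitem{BBK} T. Bansal, C. Bhattacharyya and R. Kannan. A provable SVD-based algorithm for learning topics in dominant admixture corpus. NIPS, 2014.
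\bibitem{BCMV} A. Bhaskara, M. Charikar, A. Moitra and A. Vijayaraghavan. Smoothed analysis of tensor decompositions. STOC, 2014.
\bibitem{BM} D. Blackwell and J. MacQueen. Ferguson distributions via P\'olya urn schemes. Annals of Statistics, 1973.
\bibitem{BNJ} D. Blei, A. Ng and M. Jordan. Latent Dirichlet allocation. JMLR, 2003.
\bibitem{CGTS} M. Charikar, S. Guha, \'E. Tardos and D. Shmoys. A constant-factor approximation algorithm for the $k$-median problem. JCSS, 2002.
\bibitem{CR} D. Cifarelli and E. Regazzini. Distribution functions of means of a Dirichlet process. Annals of Statistics, 1990.
\bibitem{CDRST} G. Cohen, D. Doron, O. Renard, O. Sberlo and A. Ta-Shma. Error reduction for weighted PRGs against read once branching programs. CCC, 2021.
\bibitem{DK} I. Diakonikolas and D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.
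\bibitem{DCTN} D. Do, S. Chakraborty, J. Terhorst and X. Nguyen. Dirichlet moment tensors and the correspondence between admixture and mixture of product models. Preprint, 2025.
\bibitem{Huang} F. Huang. Discovery of Latent Factors in High-dimensional Data Using Tensor Methods. PhD thesis, UC Irvine, 2016. arXiv:1606.03212.
\bibitem{KKMZ} S. Kakade, A. Krishnamurthy, G. Mahajan and C. Zhang. Learning hidden Markov models using conditional samples. arXiv:2302.14753.
\bibitem{LL} Jerry Li and A. Liu. Clustering mixtures with almost optimal separation in polynomial time. STOC, 2022. arXiv:2112.00706.
\bibitem{LRSS} Jian Li, Y. Rabani, L. Schulman and C. Swamy. Learning arbitrary statistical mixtures of discrete distributions. STOC, 2015. arXiv:1504.02526.
\bibitem{LM} A. Liu and A. Moitra. Model stealing for any low-rank language model. arXiv:2411.07536.
\bibitem{Nguyen} X. Nguyen. Borrowing strength in hierarchical Bayes: posterior concentration of the Dirichlet base measure. Bernoulli, 2016.
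\bibitem{Pitman} J. Pitman. Combinatorial Stochastic Processes. Springer, 2006.
\bibitem{PV} E. Pyne and S. Vadhan. Pseudodistributions that beat all pseudorandom generators. CCC, 2021.
\bibitem{RSS} Y. Rabani, L. Schulman and C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. ITCS, 2014. arXiv:1212.1527.
\bibitem{SKLV} V. Sharan, S. Kakade, P. Liang and G. Valiant. Prediction with a short memory. STOC, 2018.
\end{thebibliography}

\appendix

\section{Detailed Analysis of Unmixing}\label{app:unmix}

We prove Proposition~\ref{prop:unmix}. For a power series $f$, put $\|f\|=\sum_{n<s}z^n\|f_n\|_1$. This seminorm is submultiplicative. We use the bounds $z^{-s}\le K$ and
\begin{equation}\label{eq:sums}
\sum_{n\ge0}\frac{(\alpha_0)_n}{n!}z^n=(1-z)^{-\alpha_0}\le K,\qquad
\sum_{n\ge1}\frac{(\alpha_0+1)_{n-1}}{(n-1)!}z^n=z(1-z)^{-\alpha_0-1}\le K^2 .
\end{equation}
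Since $G$ has no constant term, $[Gf]_s$ involves only the parts of $f$ of degree less than $s$. Hence
\begin{equation}\label{eq:top}
\|[Gf]_s\|_1\le K^3\|f\| .
\end{equation}

\paragraph{An approximate inverse.} Define
\[
\hat A=\sum_{1\le j<s}\frac{(1-\sigma)_{j-1}}{j!}\hat M_j,\qquad \hat F=\Phi(\hat A),\qquad R=\hat F^{-1}.
\]
We have $1/\Phi(u)=\sum_rv'_ru^r/r!$, where $v'_r=\prod_{l<r}(-\alpha_0+l\sigma)$. Note that $|v'_r|\le v_r$. The expansion in the proof of Lemma~\ref{lem:forms} gives, for $n<s$,
\begin{equation}\label{eq:signed}
\hat F_n=\frac{(\alpha_0)_n}{n!}\,\E_{\mathcal T}\prod_{T\in\mathcal T}\hat M_{|T|},\qquad
R_n=\frac{(\alpha_0)_n}{n!}\,\E_{\mathcal T}\Big[\frac{v'_{|\mathcal T|}}{v_{|\mathcal T|}}\prod_{T\in\mathcal T}\hat M_{|T|}\Big],
\end{equation}
where $\mathcal T$ has the law~\eqref{eq:crp}. By~\eqref{eq:sums}, $\|R\|\le K$. Replacing the tables one at a time gives $\|\hat F-F\|\le m\beta K$. So the residual $E=1-FR=(\hat F-F)R$ has no constant term and satisfies
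\[
\gamma\|E\|\le\gamma mK^2\beta\le\Lambda^2\beta\le\sqrt\beta\le\tfrac12 .
\]
Also $\|\sigma\hat A\|\le1-(1-z)^\sigma\le1$.

\paragraph{The bias.} Since $\Phi(u)^{-\gamma}=(1-\sigma u)/\Phi(u)$ and $F=\hat F(1-E)$, we have the exact identity
\[
F^{-\gamma}=R\,(1-\sigma\hat A)\sum_{i\ge0}\frac{(\gamma)_i}{i!}E^i .
\]
Put $J=224$ and define
\begin{equation}\label{eq:est}
\tilde M_s=\frac1{b_s}\Big[GR\,(1-\sigma\hat A)\sum_{i<J}\frac{(\gamma)_i}{i!}(1-FR)^i\Big]_s .
\end{equation}
As $(\gamma)_i/i!\le\gamma^i$, the omitted tail of the series has seminorm at most $2\beta^{J/2}$. By~\eqref{eq:forms} and~\eqref{eq:top},
\begin{equation}\label{eq:bias}
\|\tilde M_s-M_s\|_1\le\frac{m}{1-\sigma}\cdot K^3\cdot K\cdot2\cdot2\beta^{112}\le\Lambda^4\beta^{112}\le\beta^{111}\le\tfrac12\beta^{110}.
\end{equation}

\paragraph{The sampling error.} Turn the query $\phi$ into a linear functional on homogeneous polynomials of degree $s$: its value on a monomial is the mean of $\phi$ over a uniformly random ordering of that bag. Then $|\phi(f)|\le\|f\|_1$. Since $M_s$ is symmetric, $\phi(M_s)$ is the desired expectation. By~\eqref{eq:bias}, it suffices to estimate $\phi(\tilde M_s)$ within $\frac12\beta^{110}$.

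Expand~\eqref{eq:est} into products of homogeneous parts of $G$, $F$, $R$ and $1-\sigma\hat A$. Each product has at most $2J+1$ factors, and there are at most $2^J(s+1)^{2J+1}$ products. The factor from $G$ has degree between $1$ and $s\le m$, and all other factors have degree less than $s$.

Each factor of degree $n$ is a known scalar, of absolute value at most $K^2z^{-n}$, times the expectation of a random bag carrying a weight in $[-1,1]$. For $G$ and $F$, the bag is the first $n$ words of a fresh document. For $R$ it is given by~\eqref{eq:signed}, and for $\sigma\hat A$ it is a sample from $\hat M_n$.

For each product, draw these bags independently, shuffle their union, apply $\phi$, and multiply by all the scalars and weights. This gives an unbiased estimate bounded by $b_s^{-1}\gamma^JK^{4J+3}=\Lambda^{O(J)}$. Since $J$ is an absolute constant and $\Lambda\le1/\beta$, Hoeffding's inequality shows that $\poly(1/\beta,\log(1/\zeta))$ repetitions suffice. \qed

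\section{Detailed Analysis of Fitting}\label{app:fit}

We prove Proposition~\ref{prop:fit}. Put $B=4skd\le1/\beta$, $\eta=\beta^{12}$ and $w_0=\eta/k$. Call topic $i$ \emph{heavy} if $w_i\ge w_0$. The other topics have total weight at most $\eta$.

\subsection{Dictionaries of Models}

A \emph{dictionary} is a list $g_1,\dots,g_D$ of models of the same length $n$. For $a\in\R^D$ put $q_a=\sum_la_lg_l$. Let $H\ge1$ and $0<\delta\le1$. The dictionary \emph{$(H,\delta)$-spans} a distribution $p$ if some vector $a$, called a \emph{witness}, satisfies
\[
\textstyle\sum_la_l=1,\qquad\|a\|_1\le H,\qquad\|q_a-p\|_1\le\delta .
\]

Let $\rho=\frac1D\sum_lg_l$. Define features $\psi_l(x)=g_l(x)/(D\rho(x))$, with $\psi(x)=0$ where $\rho(x)=0$. For a tensor $q$ put $f(q)=\sum_xq(x)\psi(x)$, so that $\|f(q)\|_1\le\|q\|_1$. Let $S=D\,\E_\rho[\psi\psi^\top]$. Then $f(q_a)=Sa$ and $\|q_a\|_1=D\,\E_\rho|\langle a,\psi\rangle|$. By Cauchy--Schwarz,
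\begin{equation}\label{eq:feat}
\|q_a\|_1^2\le D\,a^\top Sa\le D\,\|a\|_1\|Sa\|_\infty .
\end{equation}

We can sample from $\rho$ without any queries. Let $\hat S$ and $\hat N(a)$ be the empirical versions of $S$ and $D\,\E_\rho|\langle a,\psi\rangle|$. By Hoeffding's inequality and a net of the $\ell_1$ ball, $\poly(D,H,1/\delta,\log(s/\zeta))$ samples give
\begin{equation}\label{eq:emp}
\|(\hat S-S)a\|_2\le\delta\quad\text{and}\quad\big|\hat N(a)-\|q_a\|_1\big|\le\delta\qquad\text{for all }\|a\|_1\le H,
\end{equation}
except with probability $\zeta/s$. We use at most $s$ dictionaries, and assume~\eqref{eq:emp} for all of them. The polytope
\[
\mathcal C=\big\{a:\ \textstyle\sum_la_l=1,\ \|a\|_1\le H,\ \hat N(a)\le1+2\delta\big\}
\]
contains every witness. We can optimize over it by linear programming.

\begin{lemma}[Rounding]\label{lem:round}
From any $a\in\mathcal C$ one can construct a model $Q_a$ with $\|Q_a-q_a\|_1\le4\delta$.
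\end{lemma}

\begin{proof}
Let $q=q_a$, which has mass one. Define $Q(y\mid x)$ to be proportional to the positive part $q(xy)_+$, or uniform if all these vanish. We claim that $Q(x)\le q(x)_+$ for every prefix $x$. This holds for the empty prefix. If it holds for $x$ and $Q(x)>0$, then $\sum_yq(xy)_+\ge q(x)\ge Q(x)$, so $Q(xy)\le q(xy)_+$. The case $Q(x)=0$ is trivial.

It follows that $\|Q-q\|_1=\|q\|_1-1\le3\delta$. To get $Q_a$, round each next-word distribution to one whose entries are multiples of $1/\lceil nd/\delta\rceil$. This costs at most $\delta/n$ per position.
\end{proof}

\subsection{Dimensionality Reduction}

We use the following theorem of Awerbuch and Kleinberg~\cite{AK}. Suppose a compact set spans a linear space of dimension $r$. With polynomially many calls to a linear optimization oracle for the set, one can find $r$ of its points such that every point of the set is a linear combination of them with coefficients in $[-2,2]$.

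\begin{lemma}[Compression]\label{lem:compress}
Let $2n\le s$. Suppose a dictionary of size $D$ $(H,\delta)$-spans $\mu_i^{\otimes n}$ for every heavy $i$. With $D^2$ queries of tolerance $\tau\le w_0\delta^2/(3D)$, one can compute in polynomial time at most $k+1$ models that $(4k,\,27k\sqrt{DH\delta})$-span $\mu_i^{\otimes n}$ for every heavy $i$.
\end{lemma}

\begin{proof}
Put $f_i=f(\mu_i^{\otimes n})$. Query the entries of
\[
\Gamma=\E_{x\sim M_s}\big[\psi(x_1,\dots,x_n)\,\psi(x_{n+1},\dots,x_{2n})^\top\big]=\sum_iw_if_if_i^\top .
\]
This gives a symmetric matrix $\hat\Gamma$ within $D\tau$ of $\Gamma$ in spectral norm. At most $k$ of its eigenvalues exceed $D\tau$. A numerical eigendecomposition therefore gives a rational orthogonal projection $\Pi$, of rank at most $k$, with $u^\top\hat\Gamma u\le2D\tau$ for all unit vectors $u\in\ker\Pi$. For such $u$ we have $w_i\langle u,f_i\rangle^2\le3D\tau$. Hence $\|(I-\Pi)f_i\|_2\le\delta$ for heavy $i$.

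Let $\mathcal C'=\{a\in\mathcal C:\|(I-\Pi)\hat Sa\|_\infty\le3\delta\}$. A witness $a$ for a heavy topic $i$ has $\|\hat Sa-f_i\|_2\le2\delta$, so it lies in $\mathcal C'$. Apply the Awerbuch--Kleinberg theorem to the image of $\mathcal C'$ under $a\mapsto(\sum_la_l,\ \Pi\hat Sa)$. This gives at most $k+1$ points $a^j\in\mathcal C'$. We output the models $Q_{a^j}$.

For the witness $a$ there are coefficients $c_j$ with $\sum_jc_j=1$ and $\sum_j|c_j|\le4k$, such that $b=a-\sum_jc_ja^j$ satisfies $\Pi\hat Sb=0$. Then $\|b\|_1\le5kH$ and $\|\hat Sb\|_\infty\le15k\delta$. By~\eqref{eq:emp}, $\|Sb\|_\infty\le20k\delta$. By~\eqref{eq:feat}, $\|q_b\|_1\le10k\sqrt{DH\delta}$. Lemma~\ref{lem:round} now gives
\[
\Big\|\mu_i^{\otimes n}-\sum_jc_jQ_{a^j}\Big\|_1\le\delta+10k\sqrt{DH\delta}+16k\delta\le27k\sqrt{DH\delta}.\qedhere
\]
\end{proof}

\subsection{Error Reduction}

\begin{lemma}\label{lem:square}
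Let $\mu$ be a distribution on $[d]$, and let $u_0=1$. For $1\le j<n$, let $u_j$ be a tensor of mass one with $\|u_j-\mu^{\otimes j}\|_1\le\xi$. Then
\[
u'_n=\sum_{j=0}^{n-1}u_j\otimes\mu\otimes u_{n-1-j}-\sum_{j=1}^{n-1}u_j\otimes u_{n-j}
\]
has mass one and satisfies $\|u'_n-\mu^{\otimes n}\|_1\le2n\xi^2$.
\end{lemma}

\begin{proof}
The mass is $n-(n-1)=1$. Substitute $u_j=\mu^{\otimes j}+e_j$, where $e_0=0$. The terms without any $e_j$ add up to $\mu^{\otimes n}$. In each of the two sums, the terms linear in the errors add up to
\[
\sum_{j=1}^{n-1}\big(e_j\otimes\mu^{\otimes(n-j)}+\mu^{\otimes j}\otimes e_{n-j}\big),
\]
so they cancel. Fewer than $2n$ terms remain, each of norm at most $\xi^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fit}}

\paragraph{The induction.} For $n=1,\dots,\lfloor s/2\rfloor$, we store at most $k+1$ models of length $n$ that $(4k,\eta)$-span $\mu_i^{\otimes n}$ for every heavy $i$. Suppose this has been done for all lengths less than $n$. A \emph{piece} is a stored model or a point mass on one word. Take as dictionary all tensor products of at most seven pieces with total length $n$. Its size is $D\le(1+d+s(k+1))^7\le B^7$.

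Fix a heavy topic $i$, and let $u_j$ be its approximations by the stored models. Apply Lemma~\ref{lem:square} to obtain $u'_j$ for $1\le j<n$. Apply it again, to the $u'_j$, to obtain a tensor $u''_n$ of mass one with
\[
\|u''_n-\mu_i^{\otimes n}\|_1\le2s(2s\eta^2)^2\le B^3\eta^4 .
\]
Write $\mu_i$ as a convex combination of point masses. Then $u'_j$ is a combination of products of at most three pieces, with coefficient norm at most $2s(4k)^2$. So $u''_n$ is a combination of dictionary elements with coefficient norm at most $2s(32sk^2)^2\le B^6$. The algorithm does not need these coefficients; they only show that a witness exists.

Apply Lemma~\ref{lem:compress} with $H=B^6$ and $\delta=B^3\eta^4$. The tolerance is small enough, because $w_0\delta^2/(3D)\ge\eta^9/(3kB)\ge\beta^{110}$. The new error is at most $27kB^8\eta^2\le B^{11}\eta^2\le\eta$. This completes the induction.

\paragraph{The final fit.} Let $n=\lfloor s/2\rfloor$. Take as dictionary all products of two stored models of length $n$, followed by a point mass if $s$ is odd. For $n=0$ the stored model is the empty string. The size is $D\le B^2$.

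This dictionary $(B^2,3\eta)$-spans $\mu_i^{\otimes s}$ for every heavy $i$. The normalized mixture of the heavy topics is within $2\eta$ of $M_s$. So the dictionary $(B^2,\delta)$-spans $M_s$ with $\delta=5\eta$. Let $a^*$ be a witness.

Query the coordinates of $f(M_s)$ to obtain $\hat f$, and find $a\in\mathcal C$ with $\|\hat Sa-\hat f\|_\infty\le3\delta$. The point $a^*$ is feasible. We have $\|a-a^*\|_1\le2B^2$ and $\|S(a-a^*)\|_\infty\le8\delta$. Output $\hat M_s=Q_a$. By~\eqref{eq:feat} and Lemma~\ref{lem:round},
\[
\|\hat M_s-M_s\|_1\le4\delta+4B^2\sqrt\delta+\delta\le B^5\sqrt\eta\le\beta .
\]

\paragraph{Running time.} The stored models are defined recursively, so we evaluate them by dynamic programming. Given a string $x$, tabulate the next-word distribution of every stored model after every contiguous substring of $x$ shorter than that model. Do this in order of increasing model length. There are $O(ks^3)$ such distributions. Each is computed from prefix probabilities of dictionary elements, which are products of earlier table entries and indicators. The same table evaluates the features and the output model.

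Because of the rounding in Lemma~\ref{lem:round}, all table entries have $O(\log(1/\beta))$ bits. Hence all the linear programs have polynomial bit size, and the total time is $\poly(1/\beta,\log(1/\zeta))$. \qed

\section{Detailed Proofs of the Lower Bounds}\label{app:lower}

Suppose two models have topic measures at distance more than $2\eps$, and document laws at total variation distance at most $\xi$. An estimator achieving error $\eps$ distinguishes them, so it needs at least $1/(3\xi)$ documents.

\subsection{Document Length}

Let $n=r/10$. A Hamming ball of radius $n$ in $\{0,1\}^r$ has at most $2^{0.47r}<2^{r/2}$ points. By the Gilbert--Varshamov bound, there is a linear code $\mathcal L_0$ of dimension $r/2$ whose dual $\mathcal L_0^\perp$ has minimum distance greater than $n$. The balls of radius $n$ around $\mathcal L_0$ do not cover the cube. So some coset $\mathcal L_1$ has all its points at distance greater than $n$ from $\mathcal L_0$.

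Take the vocabulary $[r]\times\{0,1\}$. For $c\in\{0,1\}^r$, let $\mu_c$ be uniform on $\{(j,c_j):j\in[r]\}$. Then $\TV(\mu_c,\mu_{c'})$ is the relative Hamming distance between $c$ and $c'$. For $b\in\{0,1\}$, let $\rho_b$ be uniform on $\{\mu_c:c\in\mathcal L_b\}$. We have $W(\rho_0,\rho_1)>1/10$.

Any $n$ coordinates of a uniform point of $\mathcal L_b$ are uniform. Hence the topic measures $\rho_0$ and $\rho_1$ have the same tensors $M_j$ for $j\le n$. By~\eqref{eq:crp}, they give the same law $P_n$. Since $n=\frac15\log_2k$, this proves Theorem~\ref{thm:lower}(a).

\subsection{Dependence on the Concentration}

Let $\rho_0,\rho_1$ be any finitely supported topic measures, and let $\theta,\omega>0$. Model $b$ contains the $d$ one-word topics, each with Dirichlet parameter $\theta$. It also contains each topic $\mu$ of $\rho_b$, with parameter $\omega\rho_b(\mu)$. Thus $\alpha_0=d\theta+\omega$. By Kantorovich duality the common part cancels, and the two topic measures are at distance $(\omega/\alpha_0)W(\rho_0,\rho_1)$.

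\begin{lemma}\label{lem:smooth}
Let $p$ be the joint density of $d$ independent $\mathrm{Gamma}(\theta)$ variables, and put
\[
V(u)=\tfrac12\big\|\E_{\mu\sim\rho_0}\,p(\cdot-u\mu)-\E_{\mu\sim\rho_1}\,p(\cdot-u\mu)\big\|_{L^1}.
\]
For every document length, the two document laws are within total variation distance $\omega\int_0^\infty V(u)\,e^{-u}u^{-1}\,du$.
\end{lemma}

\begin{proof}
A Dirichlet vector is a normalized vector of independent variables $\lambda_i\sim\mathrm{Gamma}(\alpha_i)$. The words are thus drawn from $Y/\|Y\|_1$, where $Y=\sum_i\lambda_i\mu_i$. It suffices to compare the two laws of $Y$.

By the Poisson representation of the gamma process, $Y$ has the law of $Z+\sum_lu_l\mu^{(l)}$. Here $Z\sim p$, the points $u_1>u_2>\cdots$ form a Poisson process with intensity $\omega e^{-u}u^{-1}du$, and $\mu^{(l)}\sim\rho_b$, all independently. Condition on the $u_l$, and change the law of $\mu^{(l)}$ from $\rho_0$ to $\rho_1$ one index at a time. The $l$th change costs at most $V(u_l)$. The effect of the remaining indices tends to zero, because $\sum_lu_l<\infty$ and translation is continuous in $L^1$. Taking the expectation of $\sum_lV(u_l)$ gives the bound.
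\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Take $d=2$, $\omega=1$ and $\theta=(\alpha_0-1)/2>1$. Put $n=\lceil\theta\rceil-1\ge1$ and $L=\lfloor1/(3\alpha_0\eps)\rfloor$. For small $\eps$ we have $L\ge n$ and $L+3\le1/\eps$. Let $\rho_b$ put mass $2^{1-L}\binom Lj$ on the topic $(j/L,1-j/L)$, for each $0\le j\le L$ with $j\equiv b\pmod2$. Then $W(\rho_0,\rho_1)\ge1/L$, so the two topic measures are at distance at least $3\eps$.

Let $U$ be translation by $(u/L)(1,-1)$. Since $n<\theta$, the density $p$ has integrable weak derivatives of order $n$. Therefore
\[
V(u)=2^{-L}\|(I-U)^Lp\|_{L^1}\le\|(I-U)^np\|_{L^1}\le(u/L)^n\,\|(\partial_1-\partial_2)^np\|_{L^1}.
\]
By Lemma~\ref{lem:smooth}, the document laws are within $C(\alpha_0)L^{-n}$. Finally, $n\ge\theta-1=(\alpha_0-3)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Take $n=r/10$ and $\rho_0,\rho_1$ from part (a), with $\omega=\alpha_0/2$ and $\theta=\alpha_0/(4r)\ge1$. The two topic measures are at distance greater than $1/20$.

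The density $p(\cdot-u\mu_c)$ is a product $\bigotimes_{j=1}^rg_{c_j}$. Here $g_0$ and $g_1$ are the density of two independent $\mathrm{Gamma}(\theta)$ variables, shifted by $u/r$ in the first and in the second coordinate respectively. The $\mathrm{Gamma}(\theta)$ density is log-concave with variance $\theta$, so it is unimodal and bounded by $\theta^{-1/2}$. Hence $\TV(g_0,g_1)\le2u/(r\sqrt\theta)$.

Write $g_{c_j}=\frac12(g_0+g_1)+(-1)^{c_j}\frac12(g_0-g_1)$ and expand the product. Its terms are indexed by the set of positions where the difference is chosen. Averaging over $c\in\mathcal L_b$ leaves only the sets whose indicator vectors lie in $\mathcal L_0^\perp$. The empty set gives the same term for both cosets, and every other remaining set has more than $n$ elements. Thus
\[
V(u)\le2^{r/2}\,\TV(g_0,g_1)^n\le32^n\Big(\frac{2u}{r\sqrt\theta}\Big)^n .
\]
Since $\int_0^\infty u^{n-1}e^{-u}du\le n^n$, Lemma~\ref{lem:smooth} bounds the distance between the document laws by
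\[
\omega\Big(\frac{6.4}{\sqrt\theta}\Big)^n\le\alpha_0\Big(\frac{164r}{\alpha_0}\Big)^{r/20}.\qedhere
\]
\end{proof}

\end{document}
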